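\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbf K}
\newcommand{\x}{\mathbf x}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\load}{\mathrm{load}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\diag}{\mathrm{diag}}

\title{How small can the semidefinite constraints of Sparse-BSOS be?\\
The exact exponent for sparse convex quadratic problems on a box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sparse-BSOS hierarchy solves convex quadratic problems at its first step, using semidefinite constraints as large as the blocks of variables. We determine, up to $o(1)$ in the exponent, how far these constraints can be shrunk and which relaxation order is needed if they are removed. The problem is posed on a box. Its Hessian has condition number at most $\kappa$ and at most $q+1\geq3$ off-diagonal nonzero entries per row, with $q$ and $\kappa$ fixed. The blocks have size at most $w$ and the running intersection property, and each variable lies in a bounded number of them. In the worst case, both the size of the semidefinite constraints needed for an exact certificate and the order at which the LP version attains a vanishing error per variable are $w^{\theta+o(1)}$, where
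\[
\theta=\max\Big\{0,\ \frac{\ln(q\zeta^2)}{\ln(q/\zeta^2)}\Big\},\qquad \zeta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
In particular, the largest factor width of an $n\times n$ positive definite matrix with these parameters is $n^{\theta+o(1)}$. The lower bound applies to every certificate whose terms are nonnegative on the box and involve few variables, whatever their degrees.
\end{abstract}

\section{Introduction}

This paper is about the convex quadratic problem
\begin{equation}\label{P}
f^*:=\min_{\x}\{\,f(\x)=\x^TM\x+\mathbf a^T\x\;:\;\x\in\K\,\},\qquad \K:=[-1,1]^n,\tag{P}
\end{equation}
where $M$ is sparse and positive definite. Weisser, Lasserre and Toh \cite{WLT} introduced Sparse-BSOS, a version of the bounded degree SOS hierarchy \cite{LTY} for problems whose variables are grouped into overlapping blocks. Its certificates combine products of at most $d$ constraints with one sum of squares (SOS) of degree at most $2k$ per block. For $k=0$ this is a hierarchy of linear programs (LP). For $k=1$ it solves \eqref{P} at $d=1$, a special case of their theorem on SOS-convex problems \cite[Theorem 3]{WLT}. A block of $w$ variables then carries a positive semidefinite (psd) matrix of size $w+1$.

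\subsection*{Motivation}
Sparse-BSOS is designed to keep the psd matrices small, and the experiments in \cite{WLT} point to the largest of them as the main cost. So it is natural to ask how much of the matrix of size $w+1$ is really needed. There are two ways to economize. One may replace it by psd matrices on subsets of $s\ll w$ variables; the case $s=2$ is the SDSOS approach of \cite{AM}. Or one may take $k=0$ and raise the order $d$.

For dense $M$ there is little hope, since general psd matrices need $s$ proportional to $w$ even approximately \cite{BDMS,SP}. In large scale problems, however, each variable typically interacts with a few others only, and the blocks are large because of the chordal extension. This is the situation studied here.

\subsection*{Contribution}
Suppose that $I\preceq M\preceq\kappa I$ and that each row of $M$ has at most $q+1$ nonzero off-diagonal entries, where the integer $q\geq2$ and $\kappa>1$ are fixed. Put
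\begin{equation}\label{theta}
\zeta:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\theta=\theta(q,\kappa):=\max\Big\{0,\ \frac{\ln(q\zeta^2)}{\ln(q/\zeta^2)}\Big\}.
\end{equation}
The number $\zeta$ is the classical convergence factor of the conjugate gradient method. We show that $\theta$ is the exact exponent for both ways of economizing.
\begin{itemize}
\item Assume that the blocks have size at most $w$ and the running intersection property, and that each variable lies in a bounded number of them. Then psd matrices on $w^{\theta+o(1)}$ variables give an exact certificate, and the LP relaxation of order $d$ has error at most $n\,w^{\theta+o(1)}/d$. If $q\zeta^2<1$, then $w^{\theta+o(1)}$ can be replaced by a constant (Theorem \ref{upper}).
\item For every $0<\theta'<\theta$ there are instances on which each certificate made of nonnegative terms in at most $w^{\theta'}$ variables has error $\Omega(n)$. This is a constant fraction of the range of $f$ on $\K$ (Theorem \ref{lower}).
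\end{itemize}
Thus there is a transition at $\kappa=\big(\frac{\sqrt q+1}{\sqrt q-1}\big)^2$. Below it, psd matrices of bounded size suffice. Above it, their size must grow like a power of $w$, and $1-\theta\sim8/(\sqrt\kappa\ln q)$ as $\kappa\to\infty$. Table \ref{tab} lists some values.

\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
$q+1$ & $\kappa=10$ & $\kappa=10^2$ & $\kappa=10^3$ & $\kappa=10^4$\\
\hline
3 & 0 & 0.27 & 0.69 & 0.89\\
4 & 0 & 0.46 & 0.79 & 0.93\\
10 & 0.25 & 0.69 & 0.89 & 0.96\\
\hline
\end{tabular}
\caption{The exponent $\theta(q,\kappa)$, rounded}\label{tab}
\end{table}

\paragraph{Earlier work.}
The error bounds of de Klerk and Laurent \cite{dKL} for the LP hierarchy on a box require an order proportional to the number of variables. The results closest to ours concern the Sherali--Adams hierarchy for Max-Cut. Charikar, Makarychev and Makarychev \cite{CMM} proved that it fails on random regular graphs at order $n^\delta$ for some small $\delta>0$. O'Donnell and Schramm \cite{OS} showed that squares of linear forms in $n^{\delta'}$ variables can certify a weakened eigenvalue bound on expanders. For random regular graphs of large degree, these two results locate the exponent within a constant factor, as discussed in \cite{OS}. Hopkins, Schramm and Trevisan \cite{HST} obtained nontrivial subexponential LP bounds for all graphs. We know of no earlier result that identifies such an exponent exactly.

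Our upper bound goes through factorizations $M=BB^T$ whose columns have small $\ell_1$ norm. Such factorizations are studied by Balan and Jiang \cite{BJ}, and by Bandeira, Mixon and Steinerberger \cite{BMS}, who give a lower bound from dense random matrices.

\paragraph{The method.}
The upper bound combines block elimination with polynomial expansions of the kind used in \cite{DMS} for inverses of band matrices. It also uses the idea of \cite{OS} of comparing one step of a walk with many steps.

For the lower bound we borrow two ideas from \cite{CMM}: correlations that decay geometrically along a sparse random graph, and Gaussian local distributions. Their analysis covers distances at which the neighborhoods of small sets are still close to forests. To reach the exponent $\theta$ we have to sum over walks of length about $(1+\theta)\log_qn$. At that length a typical pair of vertices is joined by polynomially many walks. Most of the work goes into showing that these walks cancel, simultaneously on all small sets of vertices.

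\section{Preliminaries}

\subsection{Notation and definitions}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|A\|_\infty$ for the largest $\ell_1$ norm of a row of $A$. We use Schur's test $\|A\|^2\leq\|A\|_\infty\|A^T\|_\infty$. Also, a row of $A$ with at most $s$ nonzero entries has $\ell_1$ norm at most $\sqrt s\,\|A\|$.

The \emph{factor width} \cite{BCPT} of a psd matrix is the least $s$ for which it is a sum of matrices $bb^T$, each $b$ having at most $s$ nonzero entries. For a matrix $B$ let
\[
\load(B):=\max_i\sum_{b}|b_i|\,\|b\|_1\ \leq\ \|B\|_\infty\|B^T\|_\infty ,
\]
where $b$ runs over the columns of $B$.

An \emph{$s$-local certificate} of the lower bound $t$ is an identity $f-t=\sum_jf_j$ in which each polynomial $f_j$ involves at most $s$ variables and is nonnegative on $\K$. The number of terms and their degrees are unrestricted.

\subsection{The sparsity pattern and the hierarchy}

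\begin{assumption}[Blocks]\label{A1}
The sets $I_1,\dots,I_p$ cover $\{1,\dots,n\}$, and
\begin{itemize}
\item $M_{ij}=0$ unless $i$ and $j$ lie in a common block $I_\ell$;
\item for each $\ell\geq2$, the set $I_\ell\cap(I_1\cup\dots\cup I_{\ell-1})$ lies in one of $I_1,\dots,I_{\ell-1}$ (running intersection property);
\item each block has at most $w$ elements, where $w\geq2$, and each index lies in at most $r$ blocks.
\end{itemize}
\end{assumption}

For example, a banded pattern with equal blocks that overlap in at most half of their variables has $r\leq2$.

\begin{assumption}[Hessian]\label{A2}
$I\preceq M\preceq\kappa I$, and each row of $M$ has at most $q+1$ nonzero off-diagonal entries, where $q\geq2$.
\end{assumption}

In the graph of $M$, a ball of radius $a$ then has at most $3q^a$ vertices.

Following \cite{WLT}, we attach to the block $I_\ell$ the constraints $0\leq g\leq1$, where $g$ ranges over $(1+x_i)/2$ for $i\in I_\ell$ and the redundant polynomial $1-|I_\ell|^{-1}\sum_{i\in I_\ell}x_i^2$. Let $\mathcal C^\ell_d$ be the convex cone generated by the products of at most $d$ of these polynomials $g$ and $1-g$. The Sparse-BSOS bound is
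\[
f^k_d:=\sup\Big\{t\;:\;f-t=\sum_{\ell=1}^p(\sigma_\ell+h_\ell),\quad h_\ell\in\mathcal C^\ell_d\Big\},
\]
where $\sigma_\ell$ is an SOS of degree at most $2k$ in the variables of $I_\ell$. Each $g$ and each $1-g$ is a sum of univariate polynomials that are nonnegative on $[-1,1]$. Hence every certificate with $k=0$ is $d$-local.

\subsection{Two preliminary results}
The first lemma turns a factorization of small load into a certificate. Part (b) is Maurey's sampling argument.

\begin{lemma}\label{cert}
Let $M-\varepsilon I=BB^T$, where each column of $B$ is supported in a block and $\load(B)\leq\lambda$.
\begin{itemize}
\item[(a)] If $\varepsilon=0$, then $f^*-f^0_d\leq n\lambda/(d-1)$ for all $d\geq2$.
\item[(b)] Let $\varepsilon>0$ and let $s\geq\max\{2,1+\lambda/\varepsilon\}$ be an integer. Then $M$ has factor width at most $s$. Moreover, $f-f^*$ is a nonnegative combination of the polynomials $1\pm x_i$ and of squares of affine functions, each in at most $s$ variables of one block.
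\end{itemize}
\end{lemma}
\begin{proof}
Let $\x^*$ be the minimizer. Then
\begin{equation}\label{kkt}
f-f^*=(\x-\x^*)^TM(\x-\x^*)+\nabla f(\x^*)^T(\x-\x^*).
\end{equation}
By the optimality conditions, the last term is a nonnegative combination of the $1\pm x_i$.

(a) Let $b\neq0$ be a column supported in $I_\ell$, and let $y:=b^T\x/\|b\|_1$. Then $1\pm y\in\mathcal C^\ell_1$. So for every real $y_0$ the cone $\mathcal C^\ell_d$ contains
\[
\sum_{j=0}^d\binom dj\Big(\frac{1+y}2\Big)^j\Big(\frac{1-y}2\Big)^{d-j}\Big(\frac{2j}d-1-y_0\Big)^2=(y-y_0)^2+\frac{1-y^2}d .
\]
Adding $1/(d-1)$ times the same polynomial with $y_0=0$ gives $(y-y_0)^2+1/(d-1)\in\mathcal C_d^\ell$. Hence $(b^T(\x-\x^*))^2+\|b\|_1^2/(d-1)\in\mathcal C^\ell_d$. Sum over the columns, and use \eqref{kkt} and $\sum_b\|b\|_1^2\leq n\lambda$.

(b) Let $\tilde b$ be the average of $s$ independent random vectors, each equal to $\mathrm{sign}(b_i)\|b\|_1e_i$ with probability $|b_i|/\|b\|_1$. It has at most $s$ nonzero entries, all in the support of $b$, and
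\[
\frac s{s-1}\,\mathbb E\,\tilde b\tilde b^T=bb^T+\frac{\|b\|_1}{s-1}\,\diag(|b_1|,\dots,|b_n|).
\]
The sum over all columns is $BB^T$ plus a diagonal matrix with entries at most $\lambda/(s-1)\leq\varepsilon$. Adding a nonnegative diagonal matrix gives $M$. Now use \eqref{kkt}.
\end{proof}

The second lemma is the source of the exponent.

\begin{lemma}\label{squaring}
Let $E$ be a symmetric matrix of size at most $w$, with $\|E\|\leq\alpha$ and $\|E\|_\infty\leq\beta$, where $0<\alpha\leq1/2$ and $\beta\geq1$. Then $I-E=BB^T$ with
\[
\load(B)=O\big(\beta^2w^\gamma\ln w\big),\qquad \gamma:=\frac{\ln\beta}{\ln\beta+2\ln(1/\alpha)} .
\]
\end{lemma}
\begin{proof}
Let $h:=\lceil\ln w/(2\ln\beta+4\ln(1/\alpha))\rceil$, so that $w\alpha^{4h}\leq\beta^{2h}\leq\beta^2w^\gamma$. We use the polynomial identity
\[
2h(I-E)=(I-E^{2h})+h(I-E)^2+\sum_{i=0}^{h-2}(h-1-i)(E^i-E^{i+2})^2 .
\]
Write $I-E^{2h}=Q^2$ with $Q$ psd. Then $\|Q-I\|\leq\alpha^{2h}$, so $\|Q\|_\infty\leq1+\sqrt w\,\alpha^{2h}\leq2\beta^h$. The symmetric matrices $I-E$ and $E^i-E^{i+2}$ also have $\|\cdot\|_\infty\leq2\beta^h$. Placing all these factors side by side, suitably scaled, gives $\load(B)\leq6h\beta^{2h}$.
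\end{proof}

\section{Main result}

\subsection{Certificates above the critical exponent}

\begin{theorem}\label{upper}
Let $\eta>0$ and let $\theta$ be as in \eqref{theta}. There is $C=C(q,\kappa,r,\eta)$ such that the following holds under Assumptions \ref{A1} and \ref{A2}.
\begin{itemize}
\item[(a)] $f^*-f^0_d\leq C\,n\,w^{\theta+\eta}/d$ for all $d\geq2$.
\item[(b)] $M$ has factor width at most $Cw^{\theta+\eta}$. The bound $f^1_1=f^*$ has a certificate in which each square involves at most $Cw^{\theta+\eta}$ variables.
\end{itemize}
If $q\zeta^2<1$, both statements hold with $w^{\theta+\eta}$ replaced by $1$.
\end{theorem}
\begin{proof}
Let $W:=((\kappa+1)I-2M)/(\kappa-1)$, so that $\|W\|\leq1$, and put
\[
M(z):=(1+z^2)I-2zW .
\]
This matrix is positive definite for $-1<z<1$, and $M=\frac{\kappa-1}{4\zeta}M(\zeta)$.

\emph{Step 1: elimination.} Let $F_\ell:=I_\ell\setminus(I_1\cup\dots\cup I_{\ell-1})$ and $U_\ell:=F_\ell\cup\dots\cup F_p$. Consider the Schur complements, padded with zeros,
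\[
S_\ell(z):=M(z)-M(z)_{\bullet,U_\ell}\,\big(M(z)_{U_\ell,U_\ell}\big)^{-1}M(z)_{U_\ell,\bullet}\,,
\]
so that $S_{p+1}(z)=M(z)$ and $S_1(z)=0$. By the quotient formula for Schur complements,
\[
S_{\ell+1}(z)-S_\ell(z)=B_\ell(z)B_\ell(z)^T,\qquad B_\ell(z):=S_{\ell+1}(z)_{\bullet,U_\ell}\,\big(M(z)_{U_\ell,U_\ell}\big)^{-1/2}.
\]
We claim that $S_{\ell+1}$ is supported in $\bigcup_{j\leq\ell}I_j\times I_j$. This holds for $\ell=p$. If it holds for $\ell$, then the columns of $S_{\ell+1}$ indexed by $U_\ell$, and hence those of $B_\ell$, are supported in $I_\ell$. The matrix $S_\ell$ vanishes on the rows and columns in $F_\ell$, and $I_\ell\setminus F_\ell$ lies in an earlier block. So the claim holds for $\ell-1$. We obtain
\begin{equation}\label{chol}
M(z)=\sum_{\ell=1}^pB_\ell(z)B_\ell(z)^T,\qquad\text{with the columns of $B_\ell(z)$ supported in $I_\ell$.}
\end{equation}

\emph{Step 2: expansion.} The coefficient of $z^a$ in $(1+z^2-2zy)^{-1}$ is the Chebyshev polynomial of the second kind of degree $a$ in $y$. In $(1+z^2-2zy)^{-1/2}$ it is the Legendre polynomial of degree $a$. On $[-1,1]$ they are bounded by $a+1$ and by $1$, respectively. Apply this to principal submatrices of $W$. It follows that $B_\ell(z)=\sum_az^aB_{\ell,a}$, where $\|B_{\ell,a}\|=O((a+1)^2)$ with an absolute constant. Moreover, the $(i,j)$ entry of $B_{\ell,a}$ vanishes unless $\dist(i,j)\leq a$ in the graph of $M$.

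If $q\zeta^2<1$, the rows and columns of $B_\ell(\zeta)$ therefore have $\ell_1$ norm $O(\sum_a(a+1)^2(\zeta\sqrt q)^a)=O(1)$. Then \eqref{chol} is a factorization of bounded load.

\emph{Step 3: truncation.} In general, fix $\varepsilon>0$ and a large integer $t$, and let $\hat B_\ell:=\sum_{a\leq t}\zeta^aB_{\ell,a}$. Since $M(z)$ has degree two, comparing coefficients in \eqref{chol} gives
\[
M(\zeta)=\sum_\ell\hat B_\ell\hat B_\ell^T-\sum_\ell\sum_{j=t+1}^{2t}E_{\ell,j},\qquad
E_{\ell,j}:=\zeta^j\sum_{\substack{a+a'=j\\ a,a'\leq t}}B_{\ell,a}B_{\ell,a'}^T .
\]
The matrix $E_{\ell,j}$ is symmetric, is supported in $I_\ell\times I_\ell$, and has at most $3q^j$ nonzero entries per row. Let $\Pi_\ell$ be the coordinate projection onto $I_\ell$. Then $M(\zeta)+\varepsilon I$ is a nonnegative diagonal matrix with entries at most $\varepsilon$, plus
\[
\sum_\ell\hat B_\ell\hat B_\ell^T+\frac{\varepsilon}{rt}\sum_{\ell,j}\Big(\Pi_\ell-\frac{rt}\varepsilon E_{\ell,j}\Big).
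\]
The load of $\hat B_\ell$ is bounded in terms of $t$ and $q$. To each term of the second sum we apply Lemma \ref{squaring} with
\[
\alpha=C't^6\zeta^j,\qquad\beta=2C't^6\max\{1,\zeta\sqrt q\}^{\,j},
\]
where $C'=C'(r,\varepsilon)\geq1$. As $t\to\infty$ we have $\alpha\to0$ and $\gamma\to\theta$, uniformly for $t<j\leq2t$. Each index lies in at most $r$ blocks. Fixing $t$ large enough, we conclude that for every $\varepsilon>0$ the matrix $M+\varepsilon I$ has a factorization of load $O(w^{\theta+\eta/2})$, with each column supported in a block.

\emph{Step 4: conclusion.} Apply this to $(M-2\varepsilon I)/(1-2\varepsilon)$. Here $\varepsilon$ is so small that replacing $\kappa$ by $(\kappa-2\varepsilon)/(1-2\varepsilon)$ raises $\theta$ by at most $\eta/2$, and preserves the inequality $q\zeta^2<1$ if it holds. We get factorizations of both $M$ and $M-\varepsilon I$ of load $O(w^{\theta+\eta})$, or of load $O(1)$ if $q\zeta^2<1$. Lemma \ref{cert} completes the proof.
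\end{proof}

\subsection{No certificates below the critical exponent}

\begin{theorem}\label{lower}
Let $q\geq2$, $q\zeta^2>1$ and $0<\theta'<\theta$. There are $c_0>0$ and $w_0$ with the following property. For all integers $w\geq w_0$ and $p\geq1$ there is a matrix $M$ of size $n=pw$ that satisfies Assumption \ref{A2}, and Assumption \ref{A1} with $p$ disjoint blocks of size $w$, such that every $w^{\theta'}$-local certificate for $f=\x^TM\x$ has
\[
t\leq-c_0\,n,\qquad\text{whereas }f^*=0 .
\]
In particular, $f^*-f^0_d\geq c_0n$ for all $d\leq w^{\theta'}$, and $M$ has factor width greater than $w^{\theta'}$.
\end{theorem}

The proof occupies Section \ref{sec:lower}. Together with Theorem \ref{upper} for a single block, it gives the following.

\begin{corollary}
Fix $q\geq2$ and $\kappa>1$. The largest factor width of an $n\times n$ matrix satisfying Assumption \ref{A2} is $n^{\theta(q,\kappa)+o(1)}$. It is bounded if $q\zeta^2<1$.
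\end{corollary}

\section{The extremal examples}\label{sec:lower}

\subsection{A random signed graph}
In this section we construct one block. Let $u:=\lceil\sqrt{\ln w}\rceil$. By Erd\H os and Sachs \cite{ES} there is a $(q+1)$-regular \emph{base graph} of girth greater than $4u$ with $N=q^{O(u)}$ vertices. Let $m:=\lfloor w/N\rfloor$. Replace each base vertex by $m$ vertices, and each base edge by an independent uniformly random perfect matching. The resulting graph $G$ is $(q+1)$-regular and has girth greater than $4u$. From now on $n:=Nm=(1-o(1))w$ denotes its number of vertices, so $m=n^{1-o(1)}$.

Give the edges independent uniform signs, and let $A$ be the signed adjacency matrix. \emph{All walks are non-backtracking.} A walk $\gamma$ has length $|\gamma|$, and $\sg(\gamma)$ is the product of the signs along it. For a vertex set $X$, let $e(X)$ be the number of edges inside $X$.

Fix $\rho$ and $\vartheta$ with
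\begin{equation}\label{rho}
q^{-1/2}<\rho<1,\qquad0<\vartheta<\frac{\ln(1/\rho)}{\ln(q\rho)} .
\end{equation}
Then there are a constant $c>0$ and integers $T=\Theta(\ln n)$ such that, for large $n$,
\begin{equation}\label{T}
\rho^T\leq n^{-\vartheta-c},\qquad(q\rho)^T\leq n^{1-c},\qquad\text{and hence}\qquad(\rho\sqrt q)^T\leq n^{(1-\vartheta)/2-c}.
\end{equation}
In particular $\vartheta+2c\leq1$ and $q^T\leq n^2$. We also need three lengths $L<L_1<L_2$:
\[
L:=\lfloor(1-\vartheta-c)\log_qn\rfloor,\quad L_1:=(1-\vartheta-c/2)\log_qn,\quad L_2:=(1-\vartheta-c/4)\log_qn .
\]
By \eqref{T},
\begin{equation}\label{gap}
(\rho\sqrt q)^Tq^{-L/2}=O(n^{-c/2}).
\end{equation}
Implied constants and $o(1)$ terms depend only on the fixed parameters, and $n$ is large. ``With high probability'' means with probability $1-o(1)$. We often use that a factor $\exp(O((\ln\ln n)^2))$, raised to the power $O(T/u)$, is $n^{o(1)}$.

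The central object is the symmetric matrix
\[
C_{vv'}:=\sum_{\gamma:\,v\to v',\ |\gamma|\leq T}\rho^{|\gamma|}\,\sg(\gamma).
\]

\begin{theorem}\label{kernel}
Assume \eqref{rho}. With high probability, $\|A\|\leq2\sqrt q+o(1)$ and there is a set $\cG$ of $n-o(n)$ vertices such that:
\begin{itemize}
\item[(a)] if $\gamma$ is a walk of length at most $u$ from $v\in\cG$ to $v'$, then $|C_{vv'}-\rho^{|\gamma|}\sg(\gamma)|\leq n^{-c/2}$;
\item[(b)] $b^TCb\geq-n^{-c/3}\|b\|^2$ for every $b$ supported on at most $n^\vartheta$ vertices of $\cG$.
\end{itemize}
\end{theorem}

We begin with two first moment estimates. The first is a version, with the constant that we need, of a familiar property of sparse random graphs \cite{ABLT,CMM}. Call a walk of length at most $T$ \emph{exceptional} if it visits a vertex twice, or if it is longer than $u$ and its ends are at distance at most $u$. Let $\delta_v$ be the sum of $\rho^{|\gamma|}$ over the exceptional walks starting at $v$. Put $\cG:=\{v:\delta_v\leq n^{-c/2}\}$.

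\begin{lemma}\label{sparse}
With high probability, $e(X)\leq(1+1/L_2)|X|$ whenever $|X|\leq n^{\vartheta+c/8}$, and $|\cG|=n-o(n)$.
\end{lemma}
\begin{proof}
A smallest violating set $X$ induces a connected graph of minimum degree at least two. Let $x:=|X|$ and $y:=e(X)-x+1$. Then $y\geq2$ and $x\leq L_2(y-1)$.

Explore this graph from a root, listing the half-edges of $G$ at its vertices in order of discovery. Repeatedly take the first listed half-edge that belongs to an untraversed edge inside $X$. From it, walk inside $X$ through new vertices until a discovered vertex is hit. This takes exactly $y$ walks. Record the root, the set of the $y$ starting positions in the list, the number of new vertices on each walk, and the choice among $q$ continuations at each new vertex. There are at most
\[
n\binom{(q+1)x}y\binom{x+y}yq^x\leq n\,\big(O(L_2^2)\big)^y\,q^{L_2(y-1)}
\]
records. Given a record, expose $G$ as it prescribes. The last edge of each walk is unexposed, so it hits a discovered vertex with conditional probability at most $2x/m$. The probability of a violation with given $x$ and $y$ is thus at most
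\[
O\Big(\frac{nL_2^2x}m\Big)\cdot\Big(O\Big(\frac{q^{L_2}L_2^2x}m\Big)\Big)^{y-1}\leq n^{o(1)}\,x\;n^{-(c/8-o(1))(y-1)}.
\]
The sum over $y\geq2$ and $x\leq L_2y$ is $o(1)$.

Next, fix $v$ and the projection to the base graph of a walk from $v$. Expose the ball of radius $u$ around $v$, and then the rest of the walk. The walk can be exceptional only if one of the newly exposed edges hits an exposed vertex. This has probability $O(T(T+3q^u)/m)=n^{-1+o(1)}$. By \eqref{T}, $\mathbb E\,\delta_v\leq n^{-c+o(1)}$, and Markov's inequality applies.
\end{proof}

Let $\cH$ be the set of half-edges, that is, of pairs formed by a vertex of $G$ and a base edge at its projection. This set is not random. Define two symmetric matrices indexed by $\cH$. Let $V_{hh'}=1$ if $h\neq h'$ sit at the same vertex. For an edge set $F$, let $(J_F)_{hh'}$ be the sign of the edge $\{h,h'\}$ if this is an edge in $F$. All other entries are zero, and $J$ stands for $J_F$ when $F$ contains all edges. Put
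\[
R_t(F):=V(J_FV)^t .
\]
Its entries are signed counts of walks of length $t$ in $F$. For $t\leq u$, the girth implies that they lie in $\{0,\pm1\}$, with at most $q^{t+1}$ nonzero entries in each row and column.

Random signings of such graphs are known to be nearly Ramanujan \cite{MOP}. We need a bound for subgraphs as well, so we include a proof.

\begin{lemma}\label{norms}
There is $\beta=\exp(O((\ln\ln n)^2))$ with the following property. For fixed $G$ and $F$, with probability at least $1-n^{-19}$ over the signs, $\|R_t(F)\|\leq\beta q^{t/2}$ for all $t\leq u$. Moreover, $\|A\|\leq2\sqrt q+o(1)$ with high probability.
\end{lemma}
\begin{proof}
For fixed $D\times D$ matrices $X_i$ and independent uniform signs $s_i$, one has \cite{Tropp}
\[
\mathbb P\Big(\Big\|\sum s_iX_i\Big\|\geq y\Big)\leq2D\,e^{-y^2/2\sigma^2},\qquad\sigma^2:=\max\Big\{\Big\|\sum X_iX_i^T\Big\|,\Big\|\sum X_i^TX_i\Big\|\Big\}.
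\]
For $D=|\cH|$, the $L^{\ln n}$ norm of $\|\sum s_iX_i\|$ is therefore $O(\sigma\sqrt{\ln n})$.

Let $\beta_t$ be the maximum over $F$ of the $L^{\ln n}$ norm of $q^{-t/2}\|R_t(F)\|$. Then $\beta_0=q$. For $1\leq t\leq u$ write $t=a+a'+1$ with $a,a'\leq t/2$. Let $Z$ contain each edge of $F$ independently with probability $1/t$. The edges of a walk of length $t$ are distinct, so
\[
\mathbb E_Z\big[R_a(F\setminus Z)\,J_Z\,R_{a'}(F\setminus Z)\big]=\tfrac1t\big(1-\tfrac1t\big)^{t-1}R_t(F).
\]
Condition on $Z$ and on the signs outside $Z$. Split $J_Z$ into two parts, each with one entry per edge. The matrix in brackets becomes a sum of two series $\sum s_iX_i$. Each $X_i$ is a column of $R_a$ times a row of $R_{a'}$, and no column or row is used twice in a series. Hence
\[
\sigma\leq q^{(a'+1)/2}\|R_a(F\setminus Z)\|+q^{(a+1)/2}\|R_{a'}(F\setminus Z)\| .
\]
This gives $\beta_t\leq O(t\sqrt{\ln n})\max\{\beta_a,\beta_{a'}\}$, so $\beta_t\leq(\ln n)^{O(\ln u)}$. Markov's inequality proves the first claim, with $\beta=e^{20}\max_{t\le u}\beta_t$.

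The second claim is the usual Ihara--Bass argument. Let $A\varphi=(z+q/z)\varphi$ with $\varphi\neq0$, $z$ real and $|z|>\sqrt q$. For the half-edge $h$ at $v$ of an edge $vv'$, put $\xi_h:=zA_{vv'}\varphi_{v'}-\varphi_v$. Then $\xi\neq0$ and $JV\xi=z\xi$. Thus $|z|^{u+1}\leq\|(JV)^{u+1}\|\leq\beta q^{u/2}$, and $|z|\leq\sqrt q+o(1)$.
\end{proof}

\subsection{Walks inside a small set}
This subsection is deterministic. A chain of vertex sets $\Gamma_0\supseteq\Gamma_1\supseteq\dots\supseteq\Gamma_R$ with $R=O(\ln n)$ is \emph{admissible} if, for every $i<R$:
\begin{itemize}
\item[(F1)] each walk in $\Gamma_i$ of length at most $L$ with both ends in $\Gamma_{i+1}$ stays in $\Gamma_{i+1}$;
\item[(F2)] from each vertex of $\Gamma_i\setminus\Gamma_{i+1}$ there are $O(\ln^3n)$ walks of length at most $u$ inside $\Gamma_i\setminus\Gamma_{i+1}$.
\end{itemize}

\begin{lemma}\label{chain}
Let $\Omega\subseteq\Gamma$ be vertex sets, with $\Omega$ possibly empty. Suppose that
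\begin{equation}\label{strong}
e(X)-e(\Omega)\leq(1+1/L_1)\,|X\setminus\Omega|\qquad\text{whenever }\Omega\subseteq X\subseteq\Gamma .
\end{equation}
Then there is an admissible chain from $\Gamma_0=\Gamma$ to $\Gamma_R=\Omega$.
\end{lemma}
\begin{proof}
Given $\Gamma_i\neq\Omega$, let $U:=\Gamma_i\setminus\Omega$. The \emph{branch} of a half-edge is the set of ends of the walks in $U$, of length between $1$ and $2u$, that start with it. Call a branch heavy if it has at least $\ln^3n$ elements. There are at most $(q+1)n$ branches. So a greedy choice gives a set $Y\subseteq U$ that meets all heavy branches and has size $O(|U|/\ln^2n)$.

Start from $\Omega\cup Y$. Suppose some walk in $\Gamma_i$ of length between $2$ and $L$ has both ends in the current set and its interior outside. Then add its vertices, and repeat. Let $\Gamma_{i+1}$ be the final set. It satisfies (F1).

A step that adds $j\leq L$ vertices adds at least $j+1$ edges. Indeed, after contracting the current set to a point, the walk traces a connected multigraph on $j+1$ vertices that is not a tree. So if $z$ vertices are added in total, \eqref{strong} gives
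\[
z(1+1/L)\leq(1+1/L_1)(z+|Y|).
\]
Thus $z=O(|Y|\ln n)$ and $|\Gamma_{i+1}\setminus\Omega|\leq|U|/2$. The chain therefore reaches $\Omega$ in $O(\ln n)$ steps.

The walks counted in (F2) correspond to the vertices of a tree of depth at most $u$. Suppose that this tree has more than $2(q+1)\ln^3n+2$ vertices. Deleting a centroid $v$ then leaves at least two components with $\ln^3n$ vertices or more. So two different half-edges at $v$ have heavy branches. Hence $v$ lies on a walk in $\Gamma_i$ of length at most $4u\leq L$ with both ends in $Y$. By (F1), $v\in\Gamma_{i+1}$, a contradiction.
\end{proof}

Now fix an admissible chain that ends with $\Gamma_R=\emptyset$. The \emph{level} of $v\in\Gamma_0$ is the largest $i$ with $v\in\Gamma_i$. A walk in $\Gamma_0$ is \emph{rising} if its levels never decrease. It is \emph{unimodal} if it is a rising walk followed by the reverse of a rising walk. Let $N_t$ be the matrix that counts, without signs, the walks of length $t$ in $\Gamma_0$ between two vertices. Let $N_t^*$ count those that are not unimodal.

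\begin{lemma}\label{count}
There is $\nu=O(\ln^4n)$ such that:
\begin{itemize}
\item[(a)] for every $t\geq0$, at most $\nu^{\lceil t/u\rceil}$ rising walks of length $t$ start at a given vertex, and at most $(t+1)\nu^{t/u+2}$ unimodal walks of length $t$ join two given vertices;
\item[(b)] for $t\leq T$, $\ \|N_t\|\leq n^{o(1)}q^{t/2}$ and $\|N_t^*\|\leq n^{o(1)}q^{(t-L)/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
By repeated use of (F1), a walk in $\Gamma_0$ of length at most $L$ with both ends in $\Gamma_j$ stays in $\Gamma_j$.

(a) Consider a rising walk from $v$, of length at most $u$, that ends at level $j$. Its part up to the first visit to $\Gamma_j$ is determined by $v$ and $j$. Indeed, two different such parts would separate at a vertex outside $\Gamma_j$. That vertex would lie on a walk of length at most $2u$ with both ends in $\Gamma_j$. The remaining part stays at level $j$, and (F2) applies to it. So there are at most $\nu=O(R\ln^3n)$ rising walks of length at most $u$ from $v$. Both bounds follow by cutting walks into pieces.

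(b) A walk that is not unimodal has a stretch at a constant level $i$, immediately preceded and followed by vertices of $\Gamma_{i+1}$. These two vertices are more than $L$ steps apart along the walk. So the stretch has at least $L-1$ edges. In particular, walks of length at most $u$ are unimodal.

Let $P_a$ count the rising walks of length $a\leq u$. Its row sums are at most $\nu$ and its column sums at most $2q^a$, so $\|P_a\|\leq\sqrt{2\nu q^a}$. For $t\leq u$ we have $N_t\leq\sum_aP_aP_{t-a}^T$ entrywise, and hence $\|N_t\|\leq2\nu(u+1)q^{t/2}$. Since $N_{t+t'}\leq N_tN_{t'}$ entrywise, the first bound follows.

Let $Q$ count the walks of length $L-1$ at a constant level. It is symmetric, and its row sums are $n^{o(1)}$ by (a). Finally, $N^*_t\leq\sum_aN_aQN_{t-a-L+1}$ entrywise.
\end{proof}

Since $\nu^{1/u}\to1$, Lemma \ref{count}(a) shows that all series in the next lemma and its proof converge absolutely.

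\begin{lemma}\label{psd}
The matrix $K_0$ indexed by $\Gamma_0$, whose $(v,v')$ entry is the sum of $\rho^{|\gamma|}\sg(\gamma)$ over all unimodal walks from $v$ to $v'$, is psd.
\end{lemma}
\begin{proof}
Define $K_i$ in the same way using walks in $\Gamma_i$. We use downward induction, starting from the empty matrix $K_R$. Let $Z:=\Gamma_i\setminus\Gamma_{i+1}$, and let $\Psi(z)$ sum $z^{|\gamma|}\sg(\gamma)$ over the walks in $Z$. Let $A_Z$ and $D_Z$ be the signed adjacency matrix and the degree matrix of the graph induced on $Z$. The three-term recurrence for non-backtracking walks reads
\[
\big(I-zA_Z+z^2(D_Z-I)\big)\,\Psi(z)=(1-z^2)I\qquad(0\leq z\leq\rho).
\]
So $\Psi(z)$ is symmetric, continuous in $z$ and nonsingular, and $\Psi(0)=I$. Hence $\Psi:=\Psi(\rho)$ is positive definite.

Consider a unimodal walk in $\Gamma_i$ that does not stay in $Z$. It consists of a unimodal walk in $\Gamma_{i+1}$, possibly preceded by a walk in $Z$ and an edge into $\Gamma_{i+1}$, and possibly followed by an edge into $Z$ and a walk in $Z$. Conversely, such a concatenation is a unimodal walk unless it backtracks. It backtracks exactly when the middle part has length zero and the two connecting edges coincide. Therefore
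\[
K_i=\begin{pmatrix}I\\ \rho\Psi A'\end{pmatrix}K_{i+1}\begin{pmatrix}I\\ \rho\Psi A'\end{pmatrix}^T+\begin{pmatrix}0&0\\0&\Psi-\rho^2\Psi D\Psi\end{pmatrix}.
\]
Here $A'$ is the $Z\times\Gamma_{i+1}$ submatrix of $A$, and $D$ is the diagonal matrix that counts neighbors in $\Gamma_{i+1}$.

By (F1), the entries of $D$ are $0$ or $1$. Again by (F1), a walk of positive length in $Z$ between vertices with a neighbor in $\Gamma_{i+1}$ has length at least $L-1$. Thus
\[
\|\Psi^{1/2}D\Psi^{1/2}\|=\|D\Psi D\|\leq1+\sum_{t\geq L-1}\rho^t\nu^{\lceil t/u\rceil}=1+o(1)<\rho^{-2}.
\]
It follows that $\Psi-\rho^2\Psi D\Psi\succeq0$, and so $K_i\succeq0$.
\end{proof}

\subsection{Cancellation of long walks}
Let $\cN$ be the set of $b\in\R^n$ with $\|b\|\leq1$ that have at most $n^\vartheta$ nonzero entries, all in $n^{-5}\mathbb Z$. Then $\ln|\cN|=O(n^\vartheta\ln n)$. Put $D_j:=\lceil n^\vartheta\rceil\lceil\ln^2n\rceil^j$. For $\xi\in\R^{\cH}$ and a walk $\gamma$ of positive length, let $\xi(\gamma)$ be the entry of $\xi$ at the first half-edge of $\gamma$. Let $b(\gamma)$ be the entry of $b$ at its last vertex, and put
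\[
\Sigma_t(\xi,b):=\sum_{|\gamma|=t}\xi(\gamma)\,\sg(\gamma)\,b(\gamma).
\]
The next lemma says that this sum is no larger than random noise, apart from walks inside one small set and walks that meet themselves.

\begin{lemma}\label{witness}
With high probability the following holds for all $1\leq t\leq T$, all $b\in\cN$, and all $\xi$ with at most $D_1$ nonzero entries. There is a set $H$ of at most $n^{\vartheta+o(1)}$ vertices such that
\[
|\Sigma_t(\xi,b)|\leq n^{o(1)}\Big(n^{(\vartheta-1)/2}q^{t/2}\|\xi\|+\sum_{\gamma\subseteq H}|\xi(\gamma)b(\gamma)|+\sum_{\gamma\text{ revisits a vertex}}|\xi(\gamma)b(\gamma)|\Big),
\]
where both sums run over walks of length $t$.
\end{lemma}
\begin{proof}
\emph{Step 1: decoupling.} We use random colors, in the spirit of \cite{AYZ}. Let $j_t:=\lceil t/u\rceil$ and $\pi:=1/(Tj_T)$. Color the edges independently, using each of the colors $1,\dots,j_T$ with probability $\pi$, and color $0$ otherwise. A walk of length $t$ is \emph{well colored} if its edge number $(j-1)u+1$ has color $j$ for $j=1,\dots,j_t$, and all its other edges have color $0$. For a walk with distinct edges this has probability
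\[
\pi_t:=\pi^{j_t}(1-1/T)^{t-j_t}=n^{-o(1)}.
\]
For a coloring $\chi$, let $\Sigma^\chi_t$ be the part of $\Sigma_t(\xi,b)$ that comes from well colored walks. Then
\begin{equation}\label{decouple}
\big|\Sigma_t(\xi,b)-\pi_t^{-1}\mathbb E_\chi\Sigma_t^\chi\big|\leq\pi_t^{-1}\sum_{\gamma\text{ revisits a vertex}}|\xi(\gamma)b(\gamma)| .
\end{equation}

Let $J_j$ be the part of $J$ of color $j$, and let $R:=V(J_0V)^{u-1}$. Let $\bar b\in\R^\cH$ copy each entry of $b$ to the half-edges at its vertex. Define
\[
y_{j_t}:=(VJ_0)^{t-(j_t-1)u-1}\,\bar b,\qquad y_j:=RJ_{j+1}y_{j+1}\quad(1\leq j<j_t).
\]
Then $\Sigma_t^\chi=\xi^TJ_1y_1$, and $y_j$ depends only on the edges of color $0$ and of colors greater than $j$. Define $\tau=n^{-1/2+o(1)}$ by $\tau^{-2}=\pi mq^{-u}/8$, and put
\[
Y_j:=\{h\in\cH:|y_j(h)|>\tau\|y_j\|\},\qquad\text{so that }|Y_j|\leq\tau^{-2}.
\]
For $W\subseteq\cH$, let $X(W)$ be the set of $h'$ with $R_{hh'}\neq0$ for some $h\in W$. Then $|X(W)|\leq q^u|W|$. Let $\Phi_j(W)$ be the set of elements of $Y_j$ that are paired by an edge of color $j$ with an element of $X(W)$.

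\emph{Step 2: good colorings.} Call $\chi$ \emph{good} if:
\begin{itemize}
\item[(G1)] $\|V(J_0V)^a\|\leq\beta q^{a/2}$ for all $a\leq u$;
\item[(G2)] each color $j\geq1$ occurs at least $\pi m/2$ times over each base edge;
\item[(G3)] $|\Phi_j(W)|\leq D_j$ for all $t\leq T$, $b\in\cN$, $2\leq j\leq j_t$ and $|W|\leq D_{j-1}$.
\end{itemize}
We claim that $\chi$ is good with probability at least $1-n^{-10}$, jointly over the graph, the signs and the colors. For (G1) use Lemma \ref{norms}, and for (G2) use Chernoff's bound.

For (G3), fix $t,b,j,W$. Condition on the colors of all half-edges, assumed to satisfy (G2), and on all edges of colors other than $j$, with their signs. This determines $X:=X(W)$ and $Y_j$. Over each base edge, the half-edges of color $j$ are still paired by a uniformly random bijection. Reveal the partners of the half-edges of color $j$ in $X$ one at a time, skipping those already paired. Call a step a success if the partner lies in $Y_j\cup X$. Then $|\Phi_j(W)|$ is at most twice the number of successes.

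Since $|X|\leq n^{\vartheta+o(1)}\leq\tau^{-2}$, each step succeeds with conditional probability at most $2\tau^{-2}/(\pi m/4)=q^{-u}$. There are at most $q^uD_{j-1}$ steps. So the probability of more than $D_j/2$ successes is at most $(2eD_{j-1}/D_j)^{D_j/2}\leq e^{-D_j/2}$. For each $j$ there are only $\exp(O(D_{j-1}\ln n))$ choices of $(t,b,W)$. This proves the claim.

By Markov's inequality, with high probability the signed graph is such that $\mathbb P_\chi(\chi\text{ is not good})\leq n^{-9}$. We always have $|\Sigma_t^\chi|=O(q^t\|\xi\|)=O(n^2\|\xi\|)$. So the colorings that are not good contribute at most $n^{-6}\|\xi\|$ to $\pi_t^{-1}\mathbb E_\chi\Sigma^\chi_t$.

\emph{Step 3: pruning.} Let $\chi$ be good, and let $\Pi_j$ be the coordinate projection onto $Y_j$. Put $\xi_1:=J_1\xi$ and $\xi_{j+1}:=J_{j+1}R^T\Pi_j\xi_j$. Then
\begin{equation}\label{prune}
\Sigma_t^\chi=\sum_{j=1}^{j_t}\xi_j^T(I-\Pi_j)y_j+\xi_{j_t}^T\Pi_{j_t}y_{j_t}.
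\end{equation}
Let $W_1$ be the support of $\Pi_1\xi_1$, and let $W_j:=\Phi_j(W_{j-1})$. By (G3), $|W_j|\leq D_j$. By induction, $\Pi_j\xi_j$ is supported in $W_j$, and $\xi_j$ has at most $q^uD_j\leq n^{\vartheta+o(1)}$ nonzero entries. By (G1), $\|\xi_j\|\,\|y_j\|=O(\beta^{j_t}q^{t/2}\|\xi\|)$. Hence
\[
|\xi_j^T(I-\Pi_j)y_j|\leq\|\xi_j\|_1\,\tau\|y_j\|\leq n^{(\vartheta-1)/2+o(1)}q^{t/2}\|\xi\| .
\]
The last term of \eqref{prune} is the sum of $\xi(\gamma)\sg(\gamma)b(\gamma)$ over the well colored walks whose edge of color $j$ arrives in $W_j$, for every $j$. These walks stay within distance $u$ of the vertices that carry $\bigcup_jW_j$. So they lie in a set $H_\chi$ of at most $n^{\vartheta+o(1)}$ vertices. Take $H:=H_\chi$ for a good $\chi$ that maximizes $|\Sigma_t^\chi|$, and use \eqref{decouple}.
\end{proof}

\subsection{Proofs of Theorems \ref{kernel} and \ref{lower}}

\begin{proof}[Proof of Theorem \ref{kernel}]
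Assume the conclusions of Lemmas \ref{sparse} and \ref{witness}, and the bound on $\|A\|$ from Lemma \ref{norms}. In (a), every walk from $v$ to $v'$ of length at most $T$ other than $\gamma$ is exceptional. So (a) follows from the definition of $\cG$.

For (b), note that $\|C\|=O(n)$ by \eqref{T}. After rounding the entries of a unit vector toward zero, it suffices to prove $b^TCb\geq-n^{-c/2+o(1)}$ for $b\in\cN$ with support $S\subseteq\cG$.

We first enlarge $S$, in the manner of the closure operations of \cite{SS}. Among the sets $\Omega\supseteq S$ of size at most $n^{\vartheta+c/8}$, choose one that maximizes $e(\Omega)-(1+1/L_1)|\Omega|$. Comparison with $S$ and Lemma \ref{sparse} give $(1/L_1-1/L_2)|\Omega|\leq2|S|$. Hence $|\Omega|=O(n^\vartheta\ln n)$. By maximality, \eqref{strong} holds for every $\Gamma\supseteq\Omega$ of size at most $n^{\vartheta+c/8}$. By Lemmas \ref{sparse} and \ref{chain}, we may also fix an admissible chain from $\Omega$ to $\emptyset$.

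The number $b^TCb$ is a sum over the walks of length at most $T$ from $S$ to $S$. We divide them into three classes.

\emph{Unimodal walks in $\Omega$.} Without the restriction on the length, their sum is nonnegative by Lemma \ref{psd}. By Lemma \ref{count}(a) and \eqref{T}, the restriction changes it by at most
\[
\|b\|_1^2\sum_{t>T}(t+1)\nu^{t/u+2}\rho^t\leq n^{\vartheta+o(1)}\rho^T\leq n^{-c+o(1)}.
\]

\emph{Other walks in $\Omega$.} By Lemma \ref{count}(b) and \eqref{gap}, their sum has absolute value at most $\sum_{t\leq T}\rho^t\|N_t^*\|\leq n^{-c/2+o(1)}$.

\emph{Walks that leave $\Omega$.} Cut each of them just before its first exit. Let $h$ be a half-edge at $v\in\Omega$ whose edge leaves $\Omega$. Define $\xi^a_h$ as the sum of $b_{v'}\,\sg(\gamma)$ over all $v'$ and all walks $\gamma$ of length $a$ in $\Omega$ from $v'$ to $v$. For other half-edges put $\xi_h^a:=0$. The walks of this class contribute
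\[
\sum_{a\geq0,\ t\geq1,\ a+t\leq T}\rho^{a+t}\,\Sigma_t(\xi^a,b).
\]
The vector $\xi^a$ has at most $(q+1)|\Omega|\leq D_1$ nonzero entries, and $\|\xi^a\|\leq n^{o(1)}q^{a/2}$ by Lemma \ref{count}(b). Apply Lemma \ref{witness} and consider its three terms.
\begin{itemize}
\item The first terms add up to at most $n^{(\vartheta-1)/2+o(1)}(\rho\sqrt q)^T\leq n^{-c+o(1)}$.
\item For the second, Lemma \ref{chain} gives an admissible chain from $\Omega\cup H$ to $\Omega$. Continue it by the chain from $\Omega$ to $\emptyset$. A walk in $H$ with $\xi^a(\gamma)b(\gamma)\neq0$ starts in $\Omega$, leaves $\Omega$ and ends in $\Omega$. So it is not unimodal for this chain. By Lemma \ref{count}(b), the second term is at most $n^{o(1)}q^{(a+t-L)/2}$. By \eqref{gap}, these terms add up to at most $n^{-c/2+o(1)}$.
\item In the third, expand $\xi^a$. This produces exceptional walks from $S$ to $S$, each at most once. The reverse of an exceptional walk is exceptional, and $|b_vb_{v'}|\leq(b_v^2+b_{v'}^2)/2$. So these terms add up to at most $n^{o(1)}\sum_v\delta_vb_v^2\leq n^{-c/2+o(1)}$.
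\end{itemize}
Altogether, $b^TCb\geq-n^{-c/2+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\rho_0:=1/(\zeta\sqrt q)$. Then $q^{-1/2}<\rho_0<1$ and $\theta=\ln(1/\rho_0)/\ln(q\rho_0)$. Choose $\rho>\rho_0$ and $\vartheta>\theta'$ that satisfy \eqref{rho}. The function $y\mapsto qy+1/y$ increases for $y>q^{-1/2}$. So we can choose $\mu$ with
\[
2\sqrt q\,\frac{\kappa+1}{\kappa-1}=q\rho_0+\frac1{\rho_0}<\mu<\lambda:=q\rho+\frac1\rho .
\]
Take a signed graph as in Theorem \ref{kernel}, and put
\[
M:=\frac{\kappa+1}2\Big(I-\frac A\mu\Big).
\]
For large $w$ we have $\|A\|/\mu\leq(\kappa-1)/(\kappa+1)$, so Assumption \ref{A2} holds.

\emph{Step 1: a computation on the tree.} Let $A_\infty$ be the adjacency operator of the infinite $(q+1)$-regular tree. Its norm is $2\sqrt q<\lambda$. Let $C_\infty$ be the kernel $\rho^{\dist(\cdot,\cdot)}$. It commutes with $A_\infty$, and
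\[
(\lambda I-A_\infty)C_\infty=(1/\rho-\rho)I .
\]
The same identity holds, with the same $\lambda$, for $\rho':=1/(q\rho)<q^{-1/2}$. The kernel for $\rho'$ has square summable rows. So the diagonal entries of $(\lambda I-A_\infty)^{-1}$ equal $1/(1/\rho'-\rho')$.

For an integer $j\geq1$, let $a_j$ and $a_j'$ be the entries of $(A_\infty/\lambda)^jC_\infty(A_\infty/\lambda)^j$ on the diagonal and on an edge. Let $o$ be any vertex. As $j\to\infty$,
\begin{align*}
\lambda a_j-(q+1)a'_j&=(1/\rho-\rho)\,\lambda^{-2j}(A_\infty^{2j})_{oo}\longrightarrow0,\\
a_j&=1-(1/\rho-\rho)\sum_{i=0}^{2j-1}\lambda^{-i-1}(A_\infty^i)_{oo}\longrightarrow1-\frac{1/\rho-\rho}{1/\rho'-\rho'}>0 .
\end{align*}
Since $\mu<\lambda$, we can fix $j$ with $\mu a_j-(q+1)a_j'<0$.

\emph{Step 2: local distributions.} Let $\tilde C$ agree with $C+n^{-c/3}I$ on $\cG\times\cG$ and vanish elsewhere. Put $\hat C:=(A/\mu')^j\tilde C(A/\mu')^j$ with $\mu':=\lambda$. Multiplication by $A^j$ enlarges supports by a factor of at most $3q^j$, and $3q^jw^{\theta'}\leq n^\vartheta$ for large $w$. By Theorem \ref{kernel}(b), every principal submatrix of $\hat C$ of size at most $w^{\theta'}$ is psd.

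For all but $o(n)$ vertices $v$, the ball of radius $j+1$ around $v$ lies in $\cG$. This ball is a tree, so its signs can be removed by conjugating with a diagonal $\pm1$ matrix. For such $v$ and each neighbor $v'$, Theorem \ref{kernel}(a) gives
\[
\hat C_{vv}=a_j+o(1),\qquad A_{vv'}\hat C_{vv'}=a_j'+o(1).
\]
In particular $|a_j'|\leq a_j$. Let $(g,g')$ be a centered Gaussian pair with variances $a_j$ and covariance $a_j'$. Let $\psi(y):=\max\{-1,\min\{1,y/\Lambda\}\}$. As $\Lambda\to\infty$, we have $\Lambda^2\mathbb E\psi(g)^2\to a_j$ and $\Lambda^2\mathbb E\psi(g)\psi(g')\to a'_j$. Fix $\Lambda$ such that
\[
c_1:=(q+1)\,\mathbb E\psi(g)\psi(g')-\mu\,\mathbb E\psi(g)^2>0 .
\]

For each set $S$ of at most $w^{\theta'}$ vertices, let $(g_v)_{v\in S}$ be a centered Gaussian vector with covariance $\hat C_{S,S}$, and put $x_v:=\psi(g_v)$. These distributions on $[-1,1]^S$ have consistent marginals. They define a linear functional $\mathcal L$ on the span of the monomials in at most $w^{\theta'}$ variables. It satisfies $\mathcal L(1)=1$, and it is nonnegative on each term of a $w^{\theta'}$-local certificate. The function $\psi$ is odd, bounded and continuous. So every such certificate satisfies
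\[
t\leq\mathcal L(\x^TM\x)=-\frac{\kappa+1}{2\mu}\,(c_1+o(1))\,n .
\]

\emph{Step 3: several blocks.} Pad $M$ with an identity matrix to size $w$, and give the new variables the value $0$ in all local distributions. Then take the direct sum of $p$ copies, with independent local distributions. The value of $\mathcal L$ is multiplied by $p$, which proves the main assertion.

Finally, LP certificates of order $d$ are $d$-local. A decomposition of $M$ of factor width $s$ gives an $s$-local certificate with $t=0$. This proves the last two assertions.
\end{proof}

\section{Conclusion}
For convex quadratic problems on a box that satisfy Assumptions \ref{A1} and \ref{A2} with fixed $q$, $\kappa$ and $r$, the finite convergence theorem of \cite{WLT} remains true when the psd matrices are cut down to size $w^{\theta+o(1)}$. No smaller exponent is possible. When $\theta>0$, a smaller exponent leaves an error proportional to $n$ in the worst case, even with terms of arbitrary degree. The same exponent governs the order of the LP version of Sparse-BSOS.

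The scope of these results has three limits. They concern the size of the psd matrices and not their number. The lower bound covers local certificates in the original variables, and not arbitrary extended formulations. The upper bound requires each variable to lie in a bounded number of blocks. We do not know whether heavily overlapping blocks can force a larger exponent, nor what the exponent is for SOS-convex polynomials of higher degree.

\end{document}
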